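# Stable Constraint Qualifications and a Converse of the Kuhn–Tucker Theorem

Claude

*Autonomous unpublished manuscript*

We determine the translation-invariant convex cones of real lower semicontinuous functions on $R^n$ in which the saddle-point Kuhn–Tucker theorem holds for $m$ inequality constraints. The cone is assumed to contain the affine functions and a coercive function, supercoercive if $m=1$. The theorem holds exactly when, for one Euclidean norm, every nonconvex member has the form $k-c\|\cdot\|^2$, with $c>0$ and $k$ convex and affine along an $m$-dimensional subspace. We also characterize the continuous finite-dimensional maps with a supercoercive positive scalarization that remain nearly convexlike when translates are averaged and affine maps are added.

*Key Words:* nearly convexlike maps; constraint qualifications; Kuhn–Tucker theorem; S-lemma; hidden convexity.

## 1. INTRODUCTION

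Since the work of Kuhn and Tucker [2] and Slater [3], much effort has gone into weakening the convexity hypothesis in the multiplier theorem. Fan [4] introduced convexlike functions, and Illés and Kassay [5] obtained alternative theorems for convexlike and more general programs. Huang [1] compared four constraint qualifications for set-valued maps. Under interiority and range assumptions, he showed that near convexlikeness makes the scalarized qualification $(Q_3)$ equivalent to the Slater-type qualification $(Q_1)$. His optimality conditions, however, again assume convexity.

The best known nonconvex classes with global multipliers are quadratic. The S-lemma treats one real or two complex quadratic constraints (see [6, 7]). Beck [8] allowed more constraints in quadratic matrix programs. Jeyakumar and Li [9] and Wang and Kılınç-Karzan [10] gave sufficient conditions in terms of eigenvalue multiplicities. For individual nonquadratic problems, De Lara and Hiriart-Urruty [11] gave geometric conditions, and Chandrasekaran, Duff, Rodriguez, and Shu [12] gave topological ones.

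The convex functions and the quadratic functions are both closed under sums, positive multiples, and translations. We ask which other classes with these closure properties have a Kuhn–Tucker theorem. Suppose that the class consists of real lower semicontinuous functions on $R^n$ and contains the affine functions and one coercive function, supercoercive if $m=1$. We prove that global multipliers exist for all its solvable Slater problems with $m$ constraints **if and only if** there is a Euclidean norm for which every member is convex or has the form

$$k(x)-c\|x\|^2,\qquad c>0,\quad k\text{ convex and affine along an }m\text{-dimensional subspace}.$$

The subspace may depend on the member. No differentiability is assumed, and the class need not contain a nonaffine quadratic function: the norm is produced by the proof. Thus, under these hypotheses, the convex theorem and the S-lemma are cases of one theorem that cannot be extended further.

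The question is in the spirit of two older results. Crouzeix [13] characterized convexity by quasiconvexity of all linear perturbations, and Ibragimov [14] characterized log-concavity by preservation of unimodality under convolution. Our use of iterated sets of minimizers is borrowed from Kuiper's analysis of top-sets [15]. In the sufficiency proof, moving along a subspace to remove a relaxation error follows the quadratic arguments of [8–10].

Section 2 contains definitions and elementary lemmas. In Section 3 we study maps whose convexlikeness, and with it the implication $(Q_3)\Rightarrow(Q_1)$, survives perturbation. Section 4 proves the classification and gives examples concerning its hypotheses.

## 2. NOTATIONS AND PRELIMINARIES

Let $X=R^n$ and $U=R^{m+1}$, where $n,m\ge1$. Let $U_+\ne\{0\}$ be a closed pointed convex cone in $U$. Its interior may be empty, while that of its dual cone $U_+^*$ is not. Tuples of scalar functions are ordered by the nonnegative orthant. Standard facts of convex analysis are taken from [16].

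Functions on $X$ are real-valued. We call $f$ *coercive* if $f(x)\to+\infty$, and *supercoercive* if $f(x)/|x|\to+\infty$, as $|x|\to\infty$. A function or map is *affine along* a subspace $K$ if it is affine on every coset $x+K$. For $J:X\to2^U$ with nonempty compact values, put

$$J_\lambda(x)=\min\langle J(x),\lambda\rangle .$$

**DEFINITION 2.1.** Let $M=J(X)+U_+$. The map $J$ is

(a) *convexlike* if $M$ is convex;

(b) *nearly convexlike* if $\alpha M+(1-\alpha)M\subset M$ for some $\alpha\in(0,1)$;

(c) *closely convexlike* if $\operatorname{cl}M$ is convex.

Each of these properties implies the next.

**DEFINITION 2.2.** A *perturbation* of a map or function $J$ is

$$\tilde J(x)=\sum_{i=1}^N t_iJ(x+a_i)+A(x),$$

where $N\ge1$, $t_i>0$, $a_i\in X$, and $A$ is affine. We call $J$ *stably convexlike* if all its perturbations are closely convexlike.

When $\sum t_i=1$, the sum is the expectation of $J$ under an additive error in $x$.

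**DEFINITION 2.3.** Let $e$ be convex and coercive. A function $f$ is *$(e,m)$-convex* if it is convex, or if $f=k-ce$, where $c>0$ and $k$ is convex and affine along an $m$-dimensional subspace.

Whenever $f+te$ is convex for some $t\ge0$, write $c(f)$ for the least such $t$. Since $e$ is affine on no line, the number $c$ in Definition 2.3 equals $c(f)$. A nonconvex $(e,m)$-convex function is unbounded below.

Consider the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t. } g_i(x)\le0,\quad i=1,\dots,m.$$

It is a *Slater problem* if all $g_i$ are negative at one point.

**DEFINITION 2.4.** A set $\mathcal C$ of functions has *property* $(KT_m)$ if, for every solution $x_0$ of every Slater problem (P) with data in $\mathcal C$, there are $\tau_i\ge0$ such that

$$f(x)+\sum_i\tau_ig_i(x)\ge f(x_0),\qquad\forall x\in X.$$

If $\mathcal C$ contains the constants, this also covers fewer than $m$ constraints. For a single constraint map, the two qualifications from [1] read as follows.

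$(Q_1)$ There is $x$ with $J(x)\cap-\operatorname{int}U_+\ne\emptyset$.

$(Q_3)$ For each $\lambda\in U_+^*\setminus\{0\}$ there is $x$ with $J_\lambda(x)<0$.

The next three lemmas are standard in substance.

**LEMMA 2.1.** *Let $\operatorname{int}U_+\neq\emptyset$. Then $J$ is closely convexlike if and only if $(Q_3)\Rightarrow(Q_1)$ holds for $J-u$ for every $u\in U$.*

*Proof.* If $(Q_1)$ fails for $J-u$, then $\operatorname{cl}M$ misses $u-\operatorname{int}U_+$. When $\operatorname{cl}M$ is convex, separation shows that $(Q_3)$ fails.

Conversely, $J-u$ satisfies $(Q_3)$ for every $u\in\operatorname{conv}J(X)+\operatorname{int}U_+$. The implication places this convex set inside $M$, and its closure contains $M$. ∎

**LEMMA 2.2.** *If a Slater problem has finite value $v$ and its tuple of data is closely convexlike, then $f+\sum\tau_ig_i\ge v$ on $X$ for some $\tau_i\ge0$.*

*Proof.* The tuple formed by $f-v$ and the $g_i$ violates $(Q_1)$, hence $(Q_3)$. The coefficient of $f-v$ in the resulting inequality is positive by Slater's condition. ∎

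**LEMMA 2.3.** *Let $k$ be convex and affine along no $m$-dimensional subspace. Then there are affine functions $\ell_0,\dots,\ell_d$, with $d\le m-1$, such that $\max_i(k+\ell_i)$ is coercive and $(k+\ell_i)(0)=-1$.*

*Proof.* Let $k^*$ be the conjugate of $k$. Take $s\in\operatorname{ri}\operatorname{dom}k^*$ and put $K=(\operatorname{dom}k^*-s)^\perp$. Then $k$ is affine along $K$, so $d=\dim K\le m-1$. Moreover,

$$k(x)-\langle s,x\rangle\ge\delta\operatorname{dist}(x,K)-C$$

for some $\delta>0$ and $C$. Choose linear functions $p_0,\dots,p_d$ that vanish on $K^\perp$ and whose maximum is coercive on $K$. Put $\ell_i=p_i-\langle s,\cdot\rangle-k(0)-1$. ∎

## 3. STABLE CONSTRAINT QUALIFICATIONS

We say that $f$ has *property* $(M_r)$ if

$$y\mapsto\inf\{f(x)\mid Px=y\}$$

is convex for every linear $P:X\to R^r$. This alone does not imply convexity, as $(|x|^2-1)^2$ shows when $n>r$. We first prove that, under a growth condition, it does so if it survives perturbation.

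**LEMMA 3.1.** *Let $E$ be a translation-invariant linear space of functions on $X$. Let $B$ be a two-dimensional compact convex set with relative boundary $\Gamma$, and let $p\in\operatorname{ri}B$. Suppose that each $g\in E$ agrees on $\Gamma$ with an affine function. Then there are $x_1,x_2\in\Gamma$ such that*

$$g(p)+g(x_1+x_2-p)=g(x_1)+g(x_2),\qquad\forall g\in E.$$

*Proof.* Let $w\ne0$ be parallel to $B$ and shorter than the section $B\cap(p+Rw)$. Strictly on each side of this section there are two points of $\Gamma$ with difference $w$. Indeed, the lengths of the parallel sections vary continuously. So on each side either some section has length $|w|$, or the last section, which lies in $\Gamma$, is longer than $w$.

In particular, $\Gamma$ contains the vertices $z,z+u,z+v,z+u+v$ of a nondegenerate parallelogram. Put $T_ag=g(\cdot+a)$ and $\Delta_a=T_a-I$. These operators commute, and each $T_a$ is invertible. Since $g(x+\cdot)$ is affine on $\Gamma$ for every $x$, we have $\Delta_u\Delta_v=0$ on $E$. For the same reason,

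$$T_{z'}\Delta_{su}=s\,T_z\Delta_u\qquad\text{whenever } z',\,z'+su\in\Gamma, \tag{3.1}$$

and likewise for $v$.

Choose $s,t>0$ with $x_1=p+su\in\Gamma$ and $x_2=p+tv\in\Gamma$. By the first paragraph, both $su$ and $tv$ are differences of points of $\Gamma$. Hence (3.1) gives $\Delta_{su}\Delta_{tv}=0$ on $E$. Evaluate this identity at $p$. ∎

**THEOREM 3.1.** *Let $f$ be lower semicontinuous. Suppose that either $r=1$ and $f$ is supercoercive, or $r=2$ and $\liminf_{|x|\to\infty}f(x)/|x|>0$. If every coercive perturbation of $f$ has property $(M_r)$, then $f$ is convex.*

*Proof.* Let $\bar f$ be the greatest convex minorant of $f$, which is finite. Fix $p\in X$ and $s\in\partial\bar f(p)$. We show that $f(p)=\bar f(p)$. If $r=1$, we subtract $\langle s,\cdot\rangle$ from $f$ and so assume $s=0$. Put

$$L=\{x\mid\langle s,x-p\rangle=0\}.$$

Then $f\ge\bar f(p)$ on $L$. Let $S_0$ be the nonempty compact set of minimizers of $f$ on $L$.

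For a linear function $\ell$, put $P=\ell$ if $r=1$, and $P=(\langle s,\cdot\rangle,\ell)$ if $r=2$. The function $x\mapsto\min\{f(z)\mid Pz=Px\}$ is a convex minorant of $f$. Hence some $z\in L$ satisfies $\ell(z)=\ell(p)$ and $f(z)\le\bar f(p)$. It follows that $\min_Lf=\bar f(p)$ and, since $\ell$ is arbitrary, that $p\in\operatorname{conv}S_0$. It remains to prove that $S_0$ is convex.

Let $\mathcal A$ consist of the perturbations of $f$ and the affine functions. It is a translation-invariant convex cone. Call a nonempty compact set $S\subset S_0$ *admissible* if it has the following two properties.

(A) For $g\in\mathcal A$, linear $\ell$, $x,y\in S$, and $\theta\in[0,1]$, there is $z\in S$ with

$$\ell(z)=\theta\ell(x)+(1-\theta)\ell(y),\qquad g(z)\le\theta g(x)+(1-\theta)g(y).$$

(B) If $x_1,x_2\in S$, $y_1,y_2\in L$, and $g(y_1)+g(y_2)=g(x_1)+g(x_2)$ for all $g\in\mathcal A$, then $y_1,y_2\in S$.

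The set $S_0$ is admissible. For (B), take $g=f$. For (A), note that $g$ has an affine minorant, so $g+jf$ is a coercive perturbation for all $j$ beyond some $j_0$. Property $(M_r)$ gives $z_j\in L$ with the required value of $\ell$ and

$$g(z_j)+j\bigl(f(z_j)-\min_Lf\bigr)\le\theta g(x)+(1-\theta)g(y).$$

The coefficient $j$ can be lowered to $j_0$ in this inequality, so $(z_j)$ is bounded. Any cluster point lies in $S_0$ and satisfies (A).

If $S$ is admissible and $h\in\mathcal A$, then the set of minimizers of $h$ on $S$ is admissible. Property (A) follows from the same argument applied to $g+jh$, and (B) follows by taking $g=h$. By compactness, the intersection of a chain of admissible sets is also admissible.

Suppose that $S_0$ is not convex. Choose a nonconvex admissible set $S_1$ whose affine hull has the least possible dimension $d$. Property (A) gives $d\ge2$. Take $p'\in\operatorname{conv}S_1\setminus S_1$. By Zorn's lemma, Carathéodory's theorem, and compactness, there is a minimal admissible $S\subset S_1$ with $p'\in C:=\operatorname{conv}S$. This set $S$ is nonconvex, so $\dim C=d$.

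If an affine function is nonconstant on $C$, its minimizers on $S$ form an admissible set of lower dimension, which is therefore convex. Thus $S$ contains every proper exposed face of $C$, and hence the relative boundary of $C$. In particular, $p'\in\operatorname{ri}C$.

Next we show that every $g\in\mathcal A$ is affine on $S$. For $x\in C$, let $\hat g(x)$ be the infimum of $\sum\theta_ig(z_i)$ over all convex combinations $x=\sum\theta_iz_i$ of points of $S$. The function $\hat g$ is finite and convex. The infimum is attained, by Carathéodory's theorem and lower semicontinuity. Choose an affine $\ell\le\hat g$ with $\ell(p')=\hat g(p')$. Then $g-\ell\ge0$ on $S$, and $p'$ lies in the convex hull of its zeros in $S$. These zeros form an admissible set. Minimality gives $g=\ell$ on $S$.

Finally, apply Lemma 3.1 to $E=\operatorname{span}\mathcal A$ and a two-dimensional section of $C$ through $p'$. Together with (B), it gives $p'\in S$. This is a contradiction. ∎

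**THEOREM 3.2.** *Let $J:X\to2^U$ be upper semicontinuous with nonempty compact values.*

(a) *If $J$ is stably convexlike, $\lambda\in\operatorname{int}U_+^*$, and $J_\lambda$ is supercoercive, then $J_\lambda$ is convex.*

(b) *Suppose that $J$ has convex values and that $J_\lambda$ is supercoercive for all $\lambda\in\operatorname{int}U_+^*$. Then $J$ is stably convexlike if and only if its epigraph $\{(x,u)\mid u\in J(x)+U_+\}$ is convex.*

*Proof.* (a) The function $J_\lambda$ is lower semicontinuous, and each of its perturbations equals $\tilde J_\lambda$ for a perturbation $\tilde J$ of $J$. Fix a linear function $\ell$, a convex combination $w=\theta x+(1-\theta)y$, and $b\ne0$ with $\langle b,\lambda\rangle=0$. Choose $\bar u\in\theta\tilde J(x)+(1-\theta)\tilde J(y)$ with

$$\langle\bar u,\lambda\rangle=\theta\tilde J_\lambda(x)+(1-\theta)\tilde J_\lambda(y).$$

Since $\tilde J+j\,\ell(\cdot-w)b$ is closely convexlike, there are $z_j\in X$, $y_j\in\tilde J(z_j)$, and $u_j\in U_+$ such that

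$$|y_j+u_j+j\,\ell(z_j-w)b-\bar u|\le1/j.$$

Therefore

$$\tilde J_\lambda(z_j)+\langle u_j,\lambda\rangle\le\langle\bar u,\lambda\rangle+|\lambda|/j.$$

So $(z_j)$ and $(u_j)$ are bounded, and then so is $(y_j)$. It follows that $\ell(z_j-w)\to0$. A cluster point of $(z_j)$ establishes $(M_1)$ for $\tilde J_\lambda$, and Theorem 3.1 applies.

(b) The epigraph is defined by the inequalities $\langle u,\lambda\rangle\ge J_\lambda(x)$, $\lambda\in\operatorname{int}U_+^*$, so (a) gives necessity. Conversely, convexity of the epigraph passes to perturbations and implies convexlikeness. ∎

Nonconvex maps appear when some scalarizations are unbounded below. The following lemma chooses one subspace for a whole cone of functions.

**LEMMA 3.2.** *Let $\mathcal A$ be a convex cone of $(e,m)$-convex functions, and let $f\in\mathcal A$ be nonconvex. There are an $m$-dimensional subspace $K$ and numbers $\gamma(g)$ such that $g+\gamma(g)e$ is affine along $K$ for every $g\in\mathcal A$, and $\gamma(f)=c(f)$.*

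*Proof.* Let $\mathcal K(g)$ be the set of $m$-dimensional subspaces along which $g+\gamma e$ is affine for some $\gamma$. Fix a sphere about $0$ on which $e>e(0)$. If $K\in\mathcal K(g)$ and $v\in K$ lies on this sphere, then

$$\gamma=-\frac{g(v)+g(-v)-2g(0)}{e(v)+e(-v)-2e(0)}.$$

Hence $\gamma$ is determined by $K$, and $\mathcal K(g)$ is closed in the compact Grassmannian. The condition that $f+c(f)e$ be affine along $K$ is also closed. It is therefore enough to treat finitely many $g_1,\dots,g_N\in\mathcal A$.

For $t\in R^N_+$, put

$$\varphi(t)=c\Bigl(f+\sum t_ig_i\Bigr),\qquad k_t=f+\sum t_ig_i+\varphi(t)e.$$

The function $\varphi$ is convex. It is continuous at $0$, because $\varphi(t)\le c(f)+\sum t_ic(g_i)$ and pointwise limits of convex functions are convex.

Take a point $t$ near $0$ in the open orthant at which $\varphi$ is differentiable. Then $\varphi(t)>0$, so $k_t$ is affine along an $m$-dimensional subspace $K_t$. For $x-y\in K_t$ and $\theta\in[0,1]$, let

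$$\delta(g)=\theta g(x)+(1-\theta)g(y)-g(\theta x+(1-\theta)y).$$

The function $t'\mapsto\delta(k_{t'})$ is nonnegative and vanishes at $t$. Differentiating gives $\delta(g_i+\partial_i\varphi(t)e)=0$. Thus $K_t\in\bigcap_i\mathcal K(g_i)$. Let $t\to0$ and take a cluster point of the $K_t$. ∎

**THEOREM 3.3.** *Let $e$ be convex and supercoercive, and let $J:X\to U$ be such that $J_\lambda$ is $(e,m)$-convex for every $\lambda\in U_+^*$. Suppose that $U_+$ is not a ray, or that one of these $J_\lambda$ is supercoercive. Then $J$ is stably convexlike.*

*Proof.* The hypotheses pass to perturbations, with $e$ replaced by $\sum t_ie(\cdot+a_i)$. So we need only show that $M=J(X)+U_+$ has convex closure. Let $N$ be the set of $\nu\in U\setminus\{0\}$ such that $J-e(\cdot)\nu$ is affine along some $m$-dimensional subspace.

We first prove that

$$M+t\nu\subset M,\qquad\forall\nu\in N,\ t>0. \tag{3.2}$$

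Let $K$ correspond to $\nu$, and fix $x\in X$. There is a linear $B:K\to U$ with

$$J(x+v)=J(x)+Bv+\bigl(e(x+v)-e(x)\bigr)\nu,\qquad v\in K.$$

The linear map $T(v,\sigma)=Bv+\sigma\nu$ acts between spaces of dimension $m+1$. We claim that $T(v,\sigma)\in-U_+$ for some $(v,\sigma)\ne0$ that is not a positive multiple of $(0,1)$.

If $T$ is singular, take a nonzero vector of its kernel. Otherwise take $-T^{-1}u$, where $u\in U_+\setminus\{0\}$ is not a positive multiple of $-\nu$. Such a $u$ exists if $U_+$ is not a ray. If instead $J_\lambda$ is supercoercive, restriction to $K$ gives $\langle\nu,\lambda\rangle>0$. Then $-\nu\notin U_+$, and any nonzero $u\in U_+$ will do.

The function $\rho\mapsto t+\rho\sigma-e(x+\rho v)+e(x)$ is positive at $0$ and tends to $-\infty$ as $\rho\to+\infty$. At a positive zero of this function,

$$J(x+\rho v)=J(x)+t\nu+\rho T(v,\sigma)\in J(x)+t\nu-U_+.$$

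This proves (3.2).

Let $\Sigma$ be the closed convex cone generated by $U_+\cup N$. By (3.2), $M+\Sigma\subset\operatorname{cl}M$. Let $\lambda\in\Sigma^*\subset U_+^*$, and suppose that $J_\lambda$ is nonconvex. Apply Lemma 3.2 to $\{J_\mu\mid\mu\in U_+^*\}$. Since $U_+^*$ contains a basis of $U$, we obtain $\nu\in N$ with $\langle\nu,\lambda\rangle=-c(J_\lambda)<0$, which is impossible.

Hence $J_\lambda$ is convex for all $\lambda\in\Sigma^*$. By the bipolar theorem,

$$\theta J(x)+(1-\theta)J(y)\in J(\theta x+(1-\theta)y)+\Sigma\subset\operatorname{cl}M$$

for all $x,y\in X$ and $\theta\in[0,1]$. Thus $\operatorname{cl}M$ is convex. ∎

**THEOREM 3.4.** *Let $J:X\to U$ be continuous, and let $e=J_{\lambda_0}$ be supercoercive for some $\lambda_0\in U_+^*$. The following are equivalent.*

(a) *Every perturbation of $J$ is convexlike.*

(b) *Every perturbation of $J$ is nearly convexlike.*

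(c) *$J$ is stably convexlike.*

(d) *$e$ is convex, and $J_\lambda$ is $(e,m)$-convex for every $\lambda\in U_+^*$.*

*If $\operatorname{int}U_+\ne\emptyset$, they hold exactly when $(Q_3)\Rightarrow(Q_1)$ for every perturbation of $J$.*

*Proof.* Each set $\tilde J(X)+U_+$ is closed, because $\tilde J_{\lambda_0}$ is coercive. So (a), (b), and (c) are equivalent. Theorem 3.3 gives (d)$\Rightarrow$(c), and Lemma 2.1 gives the last assertion.

Assume (c). Every tuple $(J_{\lambda_i})$ with $\lambda_i\in U_+^*$ is closely convexlike. If the $\lambda_i$ are linearly independent, this remains true after arbitrary affine functions are added to the components.

Apply Lemma 2.2 to the minimization of $J_\lambda$ subject to $e\le e(0)+1$. For each $\lambda\in U_+^*$, it shows that $J_\lambda+te$ is bounded below for large $t$. Hence the cone

$$\Lambda=\{\lambda\in U_+^*\mid J_\lambda\text{ is bounded below}\}$$

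spans $U$ and contains a point $\lambda_1\in\operatorname{int}U_+^*$. If $\lambda\in U_+^*$ and $J_\lambda$ has an affine minorant, Theorem 3.2(a) applies to $\lambda+\varepsilon(\lambda_0+\lambda_1)$. Letting $\varepsilon\to0$, we find that $J_\lambda$ is convex. In particular, $e$ is convex and every $c(J_\lambda)$ is finite.

Let $f=J_\lambda$ be nonconvex, and put $c=c(f)$ and $k=f+ce$. Suppose that $k$ is affine along no $m$-dimensional subspace. Take $\ell_0,\dots,\ell_d$ from Lemma 2.3. Since $d+2\le m+1$, we can choose $\mu_0,\dots,\mu_d\in\Lambda$ so that $\lambda,\mu_0,\dots,\mu_d$ are independent. Then $\lambda$ and the vectors $\lambda+c\lambda_0+\varepsilon\mu_i$ are independent for all but finitely many $\varepsilon$.

For small $\varepsilon>0$, consider

$$\min f(x)\quad\text{s.t. } h_i(x):=k(x)+\ell_i(x)+\varepsilon J_{\mu_i}(x)\le0,\quad i=0,\dots,d.$$

We have $h_i(0)\le-1/2$. The feasible sets lie in one compact set, on which $f\ge v_0$, say. Lemma 2.2 gives $\tau_i\ge0$ with $f+\sum\tau_ih_i\ge v_0$. Evaluation at $0$ gives $\sum\tau_i\le2(f(0)-v_0)$.

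This Lagrangian is bounded below and is a scalarization of $J$ plus an affine function, so it is convex. Letting $\varepsilon\to0$ along a subsequence, we find that

$$f+\tau k=(1+\tau)\Bigl(f+\frac{\tau c}{1+\tau}\,e\Bigr) \tag{3.3}$$

is convex for some $\tau\ge0$. This contradicts the minimality of $c$. ∎

## 4. OPTIMALITY CONDITIONS

We now turn from single maps to classes of functions.

**THEOREM 4.1 (Sufficiency).** *Let $q$ be a positive definite quadratic form, and let $\mathcal C$ be a convex cone of $(q,m)$-convex functions. Then every $(m+1)$-tuple from $\mathcal C$ is closely convexlike, and $\mathcal C$ has property $(KT_m)$. Multipliers also exist for Slater problems whose value is finite but not attained.*

*Proof.* Apply Theorem 3.3 with $e=q$ and $U_+=R^{m+1}_+$, and then Lemma 2.2. ∎

*Remark 4.1.* A quadratic function is $(|\cdot|^2,m)$-convex exactly when the least eigenvalue of its Hessian is nonnegative or has multiplicity at least $m$. So Theorem 4.1 covers convex functions for all $m$, real quadratics for $m=1$, and Hermitian quadratics for $m=2$. It also covers quadratic matrix functions of a variable with $m$ columns. A nonsmooth example with $m=1$ is the cone of functions

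$$\langle Ay,y\rangle+p^{-1}(\operatorname{tr}A)|z|^2+h(z)+\ell(y,z),\qquad(y,z)\in R^p\times R^{n-p},$$

where $A$ is symmetric, $h$ is convex, and $\ell$ is affine. The refinements in [9, 10] that use the rank of the linear terms are not included.

**THEOREM 4.2 (Necessity).** *Let $\mathcal C$ be a translation-invariant convex cone of lower semicontinuous functions $X\to R$. Suppose that $\mathcal C$ contains the affine functions and a coercive function $e$, which is supercoercive if $m=1$. If $\mathcal C$ has property $(KT_m)$, then there is a positive definite quadratic form $q$ such that every member of $\mathcal C$ is $(q,m)$-convex.*

*Proof.* **Step 1: members with an affine minorant are convex.** For $f\in\mathcal C$, minimize $f$ subject to $e\le e(0)+1$. A solution exists, so $f+te$ is bounded below for some $t\ge0$. Taking $f=\pm x_i$ shows that $\liminf_{|x|\to\infty}e(x)/|x|>0$.

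We claim that every coercive $g\in\mathcal C$ has property $(M_r)$ for $r\le m$. Given $P:X\to R^r$, choose independent linear functions $p_i$ whose common kernel is $\ker P$. Fix a convex combination $w=\theta x+(1-\theta)y$. The Slater problem

$$\min\ g(z)+j\sum_ip_i(z-w)\quad\text{s.t. } p_i(z-w)\ge0\ \text{ for all } i$$

has a solution $z_j$. Its Lagrangian is $g$ plus an affine function vanishing at $w$. Averaging the multiplier inequality at $x$ and $y$ gives

$$g(z_j)+j\sum_ip_i(z_j-w)\le\theta g(x)+(1-\theta)g(y).$$

Thus $(z_j)$ has a cluster point $z$ with $Pz=Pw$ and $g(z)\le\theta g(x)+(1-\theta)g(y)$. This proves the claim.

If $f\in\mathcal C$ has an affine minorant $\ell$, Theorem 3.1 applies to $f-\ell+\varepsilon e$ with $r=\min(m,2)$. Letting $\varepsilon\to0$ shows that $f$ is convex. In particular, $e$ is convex, and $c(f)$ is finite for every $f\in\mathcal C$.

**Step 2: every member is $(e,m)$-convex.** Let $f\in\mathcal C$ be nonconvex, and put $k=f+c(f)e$. Suppose that $k$ is affine along no $m$-dimensional subspace. Lemma 2.3 gives at most $m$ constraints $k+\ell_i\le0$ with a Slater point and a compact feasible set. Minimize $f$ under these constraints. By $(KT_m)$, the function $f+\tau k$ has an affine minorant for some $\tau\ge0$. It is convex by Step 1, and (3.3) contradicts the minimality of $c(f)$.

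**Step 3: $e$ is quadratic along the relevant subspaces.** If all members are convex, any $q$ will do, so assume otherwise. Let $\mathcal K$ be the set of $m$-dimensional subspaces $K$ such that, for every $g\in\mathcal C$, some $g+\gamma_K(g)e$ is affine along $K$. The coefficient $\gamma_K(g)$ is unique, hence additive and positively homogeneous in $g$. Restricting the convex function $g+c(g)e$ to $K$ gives $\gamma_K(g)\le c(g)$. With Lemma 3.2, we have

$$\gamma_K(g)\le c(g)\ \text{ for all }K\in\mathcal K,\quad\text{with equality for some }K\text{ if }c(g)>0. \tag{4.1}$$

Choose a ball about $0$ on whose boundary $e>e(0)$. Let $\phi\ge0$ be smooth and compactly supported, positive on this ball, with integral one. Put $\bar e=e*\phi$ and $Q=D^2\bar e(0)$. The form $Q$ is positive definite. Indeed, if $Q(v,v)=0$ with $v\ne0$, the nonnegative measure $\partial_v^2e$ vanishes in the ball. Then $e$ is affine on the diameter parallel to $v$, contrary to the choice of the ball.

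Fix $K\in\mathcal K$ and put $\rho(a)=-\gamma_K(e(\cdot+a))$. Then $e(\cdot+a)-\rho(a)e$ is affine along $K$. Convolving with $\phi$, we get

$$D^2\bar e(x+a)|_K=\rho(a)\,D^2\bar e(x)|_K,\qquad D^2\bar e(a)|_K=\rho(a)\,Q|_K. \tag{4.2}$$

Hence $\rho$ is smooth and multiplicative, with $\rho(0)=1$. So $\rho(a)=\exp\langle\eta,a\rangle$ for some $\eta\in X$.

We show that $\eta\perp K$. If $m\ge2$, choose $v\in K\setminus\{0\}$ with $\langle\eta,v\rangle=0$. For $u\in K$, symmetry of third derivatives gives

$$\langle\eta,u\rangle Q(v,v)=D^3\bar e(0)(u,v,v)=\langle\eta,v\rangle Q(u,v)=0.$$

If $m=1$, $K=Rv$, and $\langle\eta,v\rangle\ne0$, then $t\mapsto\bar e(tv)$ is an affine function plus a multiple of one exponential. This is impossible, since $\bar e$ is supercoercive.

Consequently, for fixed $x\in X$ and $v\in K\setminus\{0\}$,

$$\bar e(x+tv)=\tfrac12\rho(x)Q(v,v)t^2+O(t)\qquad(t\to+\infty).$$

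Convexity gives $\bar e(x+tv)\le\frac12\bar e(2tv)+\frac12\bar e(2x)$. Comparing leading coefficients yields $\rho(x)\le2$ for all $x$. Thus $\eta=0$ and $\rho\equiv1$.

Put $q(x)=\frac12Q(x,x)$, which does not depend on $K$. Every $e-e(\cdot+a)$ is affine along $K$, and hence so is $e-\bar e$. By (4.2), so is $\bar e-q$. Therefore

$$\gamma_K(e(\cdot+a))=-1\ \text{ and }\ e-q\text{ is affine along }K,\qquad\forall K\in\mathcal K,\ a\in X. \tag{4.3}$$

**Step 4: $q$ can replace $e$.** Let $f\in\mathcal C$ be nonconvex, and put $c=c(f)$. By (4.1) and (4.3),

$$\gamma_K\bigl(f+c\,e(\cdot+a)\bigr)=\gamma_K(f)-c\le0,\qquad\forall K\in\mathcal K.$$

By (4.1) again, $f+c\,e(\cdot+a)$ is convex for every $a$. Hence $f(\cdot+b)+c\,e(\cdot+a)$ is convex for all $a$ and $b$.

Averaging in $a$ and $b$ shows that $f_1+c\,\bar e(\cdot+a)$ is convex for every mollification $f_1$ of $f$ and every $a$. Its Hessian at $x$, for $a=-x$, is $D^2f_1(x)+cQ$. Thus $f_1+cq$ is convex, and in the limit so is $f+cq$.

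Finally, choose $K\in\mathcal K$ with $\gamma_K(f)=c$. By (4.3), $f+cq$ is affine along $K$. ∎

*Remark 4.2.* Each class below has property $(KT_m)$ and contains a nonconvex function that is bounded below. So the conclusion of Theorem 4.2 fails for each of them.

(a) *Coercivity is not enough when $m=1$.* On $R^2$, take all polynomials of degree at most two in $x$ and $y-x^2$. This class is translation-invariant and contains the affine functions. It also contains Rosenbrock's coercive function $(1-x)^2+100(y-x^2)^2$. The S-lemma applies in the coordinates $(x,y-x^2)$.

(b) *Translation invariance is needed.* For $n\ge m+2$, take the functions $a|x|^4+b|x|^2+\ell(x)$ with $a\ge0$, $b\in R$, and $\ell$ affine. Any $m+1$ of them form a convexlike tuple. To see this, move from $\theta x+(1-\theta)y$ along the common kernel of the linear parts until the squared norm equals $\theta|x|^2+(1-\theta)|y|^2$.

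(c) *The affine functions are needed.* On $R$, take the functions $h(\exp x)$ with $h$ convex on $(0,\infty)$. They include $\cosh x$ and $(\exp x-1)^2$.

(d) *A coercive member is needed.* For $n\ge m+2$, take the affine functions plus the nonnegative continuous functions of compact support. Convexlikeness follows by moving far along the common kernel of the linear parts.

**COROLLARY 4.1.** *Let $\mathcal C$ be a translation-invariant convex cone of real lower semicontinuous functions on $R^n$. Let it contain the affine functions and a coercive function, supercoercive if $m=1$. The following are equivalent.*

(a) *$\mathcal C$ has property $(KT_m)$.*

(b) *$(Q_3)\Rightarrow(Q_1)$ holds for every $(m+1)$-tuple from $\mathcal C$.*

(c) *Every such tuple is closely convexlike.*

(d) *For some Euclidean norm, every member of $\mathcal C$ is $(\|\cdot\|^2,m)$-convex.*

*Proof.* Theorem 4.1 gives (d)$\Rightarrow$(c), and Lemma 2.1 gives (c)$\Rightarrow$(b). The proof of Lemma 2.2 gives (b)$\Rightarrow$(a). Theorem 4.2 gives (a)$\Rightarrow$(d). ∎

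**COROLLARY 4.2.** *Let $\mathcal C$ satisfy the hypotheses of Theorem 4.2, including $(KT_m)$.*

(a) *If $m>n$, or if $\mathcal C$ contains a norm or the function $|x|^4$, then every member is convex.*

(b) *If $\mathcal C$ is also invariant under orthogonal maps, then either every member is convex or every member is a polynomial of degree at most two.*

*Proof.* Suppose that some member is nonconvex. Then $m\le n$. Take $K$ from Lemma 3.2 with $e=q$. For $g\in\mathcal C$ and $v\in K$,

$$g(x+tv)=g(x)+t\,b(x)-\gamma(g)q(v)t^2$$

for some function $b$. Neither a norm nor $|x|^4$ has this form on a line through $0$, which proves (a).

The function $x\mapsto(g+c(g)q)(x+tv)$ is convex for every $t$. Letting $t\to\pm\infty$ shows that $b$ is affine. Hence $K$ lies in the subspace

$$V=\{v\mid g(\cdot+tv)-g\text{ is affine for all }t\in R,\ g\in\mathcal C\}.$$

Orthogonal invariance forces $V=X$. Every member is then continuous with vanishing third differences, so it is a polynomial of degree at most two. ∎

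The last corollary returns to the vector problem of [1], with single-valued data. Equality constraints are allowed.

**COROLLARY 4.3.** *Let $U_+=Y_+\times Z_+\times W_+$, where $Y_+$ has nonempty interior in a nonzero space. Let $J=(F,G,H)$ satisfy the hypotheses and condition* (d) *of Theorem 3.4, and let $(G,H)$ satisfy $(Q_3)$. Then a feasible point $x_0$ of*

$$\min F(x)\quad\text{s.t. } G(x)\in-Z_+,\ H(x)\in-W_+$$

*is weakly efficient if and only if there is $(y^*,z^*,w^*)\in U_+^*$, with $y^*\ne0$, such that*

$$\langle F(x)-F(x_0),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge0,\qquad\forall x\in X.$$

*Proof.* If $x_0$ is weakly efficient, then $(F(x_0),0,0)$ is a boundary point of the convex set $J(X)+U_+$. A supporting functional gives the inequality, and $(Q_3)$ excludes $y^*=0$. Conversely, the inequality excludes every feasible $x$ with $F(x_0)-F(x)\in\operatorname{int}Y_+$. ∎
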